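\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title{\bf Extreme Bandits using Empirical Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the Max-Median algorithm of Bhatt, Li and Samorodnitsky for bandits in which only the largest reward counts. We give a short, self-contained proof of its index consistency and of its vanishing extremal regret, for both exponential-like and polynomial-like arms. The index of a suboptimal arm is bounded by an empirical moment, and Wald's identity then controls the number of suboptimal pulls and their cost. The proof needs neither large deviation bounds for the suboptimal indices nor an expansion of the expected maximum. As a result, the second order Pareto condition of the original theorem can be dropped.
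\end{abstract}

\section{Introduction}
In a multi-armed bandit, a learner samples repeatedly from several unknown distributions and has to find a good one while collecting rewards \citep{LS20}. In the variant known as \textit{Extreme Bandits} \citep{CS05,CV14}, the learner is paid the largest single reward instead of the sum. No policy competes with the best arm for all distributions \citep{NLB16}, so guarantees are sought under assumptions on the tails.

\medskip\noindent\textbf{Applications}: The model describes the allocation of restarts among search heuristics \citep{CS05}, anomaly detection \citep{CV14}, and model selection in automated machine learning \citep{BVE25}.

\medskip\noindent\textbf{Related Work}: The \textit{semi-parametric} algorithms of \citet{CV14} and \citet{ACGS17} assume second order Pareto rewards, and are analyzed through a Fr\'echet approximation of the expected maximum. Among \textit{distribution-free} algorithms, our subject is Max-Median, due to \citet{BLS21}. Their analysis combines a strong law for the exploration counts, large deviation bounds for the index of every arm, an estimate of the last time a wrong arm leads, and asymptotics of expected maxima. For the strong guarantee with polynomial tails it imports the Fr\'echet approximation. \citet{BRK22} analyze other distribution-free algorithms, using a regret decomposition that also compares expected maxima at two sample sizes. For bounded rewards, \citet[Proposition 4.1]{BVE25} bound the regret by the expected number of suboptimal pulls. These last two results are the closest relatives of our Lemma~\ref{lem:regret}.

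\medskip\noindent\textbf{Main Contributions}: We give a simpler proof of the guarantees for Max-Median, Theorems 4.1--4.4 of \citet{BLS21}, whose numbering we keep. It rests on two pathwise inequalities.
\begin{enumerate}
\item Markov's inequality for the \textit{empirical} distribution bounds an index by a sample mean. Unless the best arm has an unusually low index, a suboptimal arm can lead only while this sample mean is at least four times its expectation. Consistency follows from the ordinary law of large numbers, and the number of suboptimal pulls from Wald's identity. The last time a wrong arm leads is never estimated.
\item The learner and the best arm take maxima over lists that differ only through the suboptimal pulls. Bounding the difference of these maxima directly turns the count into a two-sided regret bound, and neither expected maximum has to be computed.
\end{enumerate}
The tools themselves are classical: Wald's identity, the device of looking at the last pull of an arm, familiar from the analysis of UCB algorithms, and the inequality $\max_i x_i\le u+\sum_i(x_i-u)^+$ used by \citet{LR76}. From \citet{BLS21} we retain the binomial estimate for the best arm (Lemma~\ref{lem:low}) and the similar estimate for their mollified index. Both are proved here in full.

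\section{Extreme Bandit Setting}
There are $K\ge2$ arms. Arm $k$ has a reward distribution $F_k$ with finite mean and tail $\bar F_k=1-F_k$. Let $X^{(k)}_i\sim F_k$, for $1\le k\le K$ and $i\ge1$, be independent of one another and of the learner's randomization. The $i$th pull of arm $k$ returns $X^{(k)}_i$. This gives the actions and observed rewards the same law as drawing a fresh reward in each round \citep[Chapter 4]{LS20}. Let $N_k(t)$ be the number of pulls of arm $k$ in the first $t$ rounds. We label the best arm $1$ and write
\[
M_t=\max_{k}\max_{i\le N_k(t)}X^{(k)}_i,\qquad M^*_t=\max_{i\le t}X^{(1)}_i,\qquad B_t=t-N_1(t).
\]
The value of the policy is $V_t=\E M_t$, and $B_t$ counts its suboptimal pulls.

\medskip\noindent\textbf{Vanishing Extremal Regret.} The regret vanishes in the \textit{weak} sense if $V_t/\E M^*_t\to1$, and in the \textit{strong} sense if $V_t-\E M^*_t\to0$, as $t\to\infty$.

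\section{Max-Median Algorithm and its Index}
The algorithm takes nonincreasing exploration probabilities $\vep_t\in(0,1]$ such that
\[
s_t:=\vep_1+\dots+\vep_t\to\infty .
\]
Let $m(t)=\min_kN_k(t)$. Ties may be broken by any rule that does not look at unobserved rewards.

\begin{algorithm}[h!]
\caption{Max-Median \citep{BLS21}}\label{alg:MM}
\begin{algorithmic}[1]
\State In rounds $1,\dots,K$, sample every arm once.
\For{$t=K+1,K+2,\dots$}
\State For each $k$, let $W_k(t)$ be the $\lceil N_k(t-1)/m(t-1)\rceil$th largest reward seen on arm $k$.
\State With probability $\vep_t$, independently of the past, \textit{explore}: pull a uniformly random arm.
\State Otherwise pull an arm with the largest index $W_k(t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent\textit{Discussion of Algorithm~\ref{alg:MM}}: Put $n=N_k(t-1)$ and $m=m(t-1)$. At least $n/m$ of the $n$ rewards of arm $k$ are greater than or equal to $W_k(t)$. So for every nondecreasing function $\phi\ge0$,
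\begin{equation}\label{eq:key}
\frac{\phi(W_k(t))}{m}\le\frac1n\sum_{i=1}^n\phi\bigl(X^{(k)}_i\bigr).
\end{equation}
The right side is a sample mean that does not involve $m$. This is all we shall use about the index of a suboptimal arm.

\section{One Argument for Two Distributions}\label{sec:two}
The arms are \textit{exponential-like} if $\bar F_k(x)\sim a_ke^{-\lambda_kx}$ as $x\to\infty$ for every $k$, with $a_k,\lambda_k>0$. They are \textit{polynomial-like} if $\bar F_k(x)\sim a_kx^{-\lambda_k}$ for every $k$, with $a_k>0$ and $\lambda_k>1$. In this section the policy is Algorithm~\ref{alg:MM}, and $\lambda_1<\min_{k\ge2}\lambda_k$.

\subsection{Index Consistency}
\begin{theorem}\label{thm:cons}
For exponential-like or polynomial-like arms,
\[
\PP\bigl(W_1(t)>W_k(t)\text{ for all }k\ge2\text{ and all sufficiently large }t\bigr)=1 .
\]
\end{theorem}
\citet{BLS21} state this under the further assumption
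\begin{equation}\label{eq:BLS}
\sum_{t\ge1}\exp(-s_t^\delta)<\infty\quad\text{for all }\delta>0,
\end{equation}
which is not needed here. Their regret proofs rely on this theorem and on $\vep_t\to0$. We write the conditions on $\vep_t$ into each statement below.

\subsection{Exponential-like Arms}
\begin{theorem}\label{thm:exp}
Let the arms be exponential-like and let $\vep_t\to0$. Assume \eqref{eq:BLS}, or merely that
\begin{equation}\label{eq:mild}
\exp(-s_t^\delta)\log t\to0\quad\text{for all }\delta>0 .
\end{equation}
Then $V_t-\E M_t^*\to0$.
\end{theorem}
Condition \eqref{eq:BLS} implies \eqref{eq:mild}, because a decreasing summable sequence is $O(1/t)$. The choice $\vep_t=1/(t+1)$ from the experiments of \citet{BLS21} satisfies \eqref{eq:mild} but not \eqref{eq:BLS}. Some growth condition on $s_t$ is necessary, as the remark in Appendix~\ref{app:proofs} shows.

\subsection{Polynomial-like Arms}
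\begin{theorem}\label{thm:weak}
Let the arms be polynomial-like and let $\vep_t\to0$. Then $V_t/\E M^*_t\to1$.
\end{theorem}

The main theorem upgrades this to the strong sense when exploration decays at a suitable rate.

\begin{theorem}\label{thm:strong}
Let the arms be polynomial-like and let $\vep_t=(1+t)^{-\alpha}$ with $1/\lambda_1<\alpha<1$. Then
\[
V_t-\E M^*_t\to0 .
\]
For nonnegative rewards the difference is $O(t^{1/\lambda_1-\alpha}\log t)$.
\end{theorem}
The original theorem also assumes $|\bar F_k(x)-a_kx^{-\lambda_k}|\le c_kx^{-\lambda_k(1+\beta_k)}$, with $\beta_k>0$ and $\beta_1>1/\lambda_1$. Theorem~\ref{thm:strong} has no second order assumption.

\medskip\noindent\textbf{Remark:} Counting the mistakes, instead of locating the last one, avoids a real obstacle. The index of the least pulled arm is a maximum of $m$ rewards. For an exponential-like arm, such a maximum exceeds $(1+\delta)\lambda_k^{-1}\log m$ with probability asymptotic to $a_km^{-\delta}$; see also \citet[Section 2.1]{BRK22}. The stretched exponential bound on upper deviations used by \citet{BLS21} is therefore not available when $N_k=m$. Inequality \eqref{eq:key} covers this case along with all the others.

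\section{Mollified Max-Median Algorithm}
For completeness we treat the mollified variant, which is not used in the results above. Let $h>0$ be increasing, with $h(x)\to\infty$ and $h(x)=o(x/\log x)$. The variant replaces $W_k(t)$ in Algorithm~\ref{alg:MM} by $\widetilde W_k(t)$, the $\lceil N_k(t-1)/h(m(t-1))\rceil$th largest reward of arm $k$ (the smallest one, if that rank exceeds the sample size).

\begin{theorem}\label{thm:moll}
Let the arms be exponential-like or polynomial-like. Suppose that each $k\ge2$ has either $\lambda_k>\lambda_1$, or $\lambda_k=\lambda_1$ and $a_k<a_1$. Under the mollified algorithm, almost surely, $\widetilde W_1(t)>\widetilde W_k(t)$ for all $k\ge2$ and all sufficiently large $t$.
\end{theorem}
This is Theorem 5.1 of \citet{BLS21} without its assumption that $\sum_t s_t^{-\kappa}<\infty$ for some $\kappa>0$.

\section{Conclusion}
The guarantees for Max-Median follow from a binomial estimate for the best arm, a finite moment for the other arms, and Wald's identity. The second order Pareto condition served only to approximate expected maxima. It disappears once the two maxima are compared on the same sample.

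\appendix
\bigskip\noindent\textbf{\LARGE Appendix}

\section{Preliminaries}
Throughout, $t\ge K$ and $\lambda=\lambda_1$. The positive constants $c,C$ and those implied by $O(\cdot)$ may depend on the arms and on the inputs of the algorithm. The three lemmas concern the setting of Section~\ref{sec:two}.

\subsection{Two Standard Facts}
The decision to pull arm $k$ for the $i$th time is made before $X^{(k)}_i$ is seen, so $\{N_k(t)\ge i\}$ is independent of $X^{(k)}_i$. Summing over $i$ gives Wald's identity: for measurable $f\ge0$,
\begin{equation}\label{eq:wald}
\E\sum_{i\le N_k(t)}f\bigl(X^{(k)}_i\bigr)=\E N_k(t)\,\E f\bigl(X^{(k)}_1\bigr).
\end{equation}

A sum $S$ of independent indicators satisfies $\E e^{zS}\le\exp((e^z-1)\E S)$ for real $z$. Markov's inequality with $z=-1$ gives
\begin{equation}\label{eq:chernoff}
\PP(S\le r)\le e^{\,r-\E S/2}.
\end{equation}
The initial pull of an arm and its exploration pulls up to round $t$ form such a sum, with mean $1+(s_t-s_K)/K\ge s_t/K$. Hence
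\begin{equation}\label{eq:m}
\PP\bigl(m(t)\le s_t/(4K)\bigr)\le Ke^{-s_t/(4K)} .
\end{equation}
Since $m(t)$ is nondecreasing, it follows that $m(t)\to\infty$ almost surely.

\subsection{The Best Arm}
Fix $p$ with $\lambda<p<\min_{k\ge2}\lambda_k$. Let $\phi(x)=e^{px}$ for exponential-like arms, and $\phi(x)=(x^+)^p$ for polynomial-like arms. In both cases
\begin{equation}\label{eq:tail}
\PP\bigl(\phi(X^{(k)}_1)>y\bigr)\sim a_ky^{-\lambda_k/p},\qquad y\to\infty .
\end{equation}
The exponent $\lambda_k/p$ is less than $1$ for the best arm and greater than $1$ for the others. In particular,
\[
A:=4\sum_{k\ge2}\E\phi\bigl(X^{(k)}_1\bigr)\in(0,\infty).
\]
Call a round $t>K$ \textit{low} if $\phi(W_1(t))<A\,m(t-1)$.

\begin{lemma}\label{lem:low}
Almost surely, only finitely many rounds are low. Moreover, there is $\delta>0$ such that round $t+1$ is low with probability $O(\exp(-s_t^\delta))$.
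\end{lemma}

\begin{proof}
For $m\le n$, let $E_{m,n}$ be the event that fewer than $n/m$ of $\phi(X^{(1)}_1),\dots,\phi(X^{(1)}_n)$ are at least $Am$. If round $t+1$ is low, then $E_{m,n}$ occurs for $(m,n)=(m(t),N_1(t))$. Fix $0<2\delta<1-\lambda/p$. By \eqref{eq:chernoff} and \eqref{eq:tail}, for all large $m$ and all $n\ge m$,
\[
\PP(E_{m,n})\le\exp\bigl(n/m-cnm^{-\lambda/p}\bigr)\le\exp\bigl(-nm^{2\delta-1}\bigr)\le\exp\bigl(-n^{2\delta}\bigr).
\]
This is summable over the pairs $m\le n$. The first claim follows from the Borel--Cantelli lemma and $m(t)\to\infty$. For the second, put $r=s_t/(4K)$. By \eqref{eq:m}, for large $t$ the probability is at most
\[
Ke^{-r}+\sum_{n>r}n\exp(-n^{2\delta})=O\bigl(\exp(-r^{2\delta}/2)\bigr)=O\bigl(\exp(-s_t^\delta)\bigr).\qedhere
\]
\end{proof}

\subsection{The Suboptimal Arms}
Write $S_k(n)=\sum_{i\le n}\phi(X^{(k)}_i)$. By \eqref{eq:key}, in any round $t>K$ that is not low,
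\begin{equation}\label{eq:lead}
W_k(t)\ge W_1(t)\quad\Longrightarrow\quad A\,N_k(t-1)\le S_k\bigl(N_k(t-1)\bigr).
\end{equation}
Let $R_t$ and $D_t$ be the numbers of exploration rounds and of low rounds up to round $t$. Then $\E R_t\le s_t$, and Lemma~\ref{lem:low} gives
\begin{equation}\label{eq:D}
\E D_t=O\Bigl(\sum_{n\le t}\exp(-s_n^\delta)\Bigr).
\end{equation}

\begin{lemma}\label{lem:count}
We have $\E B_t\le\frac43(K+s_t+\E D_t)$. In particular, $b_t:=\E B_t/t\to0$ if $\vep_t\to0$.
\end{lemma}

\begin{proof}
Set aside the initial rounds, the exploration rounds and the low rounds. If arm $k\ge2$ is pulled in a remaining round up to $t$, let $\tau$ be the last such round. As one pull of this arm was initial, the number of its remaining pulls is at most $N_k(\tau)-1=N_k(\tau-1)$. By \eqref{eq:lead} at round $\tau$, this is at most $S_k(N_k(t))/A$. Therefore
\begin{equation}\label{eq:path}
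B_t\le K+R_t+D_t+\frac1A\sum_{k\ge2}S_k\bigl(N_k(t)\bigr).
\end{equation}
By \eqref{eq:wald}, $N_k(t)\le B_t$ and the choice of $A$, the last term has mean at most $\E B_t/4$. Take expectations and rearrange. Finally, $\E D_t=o(t)$ by \eqref{eq:D}, and $s_t=o(t)$ if $\vep_t\to0$.
\end{proof}

\subsection{From Pulls to Regret}
\begin{lemma}\label{lem:regret}
Let $g(u)=\sum_{k=1}^K\E(X^{(k)}_1-u)^+$. There is a sequence $\rho_t\to0$, equal to zero for nonnegative rewards, such that for every $u\ge0$,
\[
|V_t-\E M^*_t|\le g(u)\,\E B_t+u\,\PP(B_t>t/2)+\int_0^ue^{-t\bar F_1(x)/2}\,dx+\rho_t .
\]
\end{lemma}

\begin{proof}
Let $M'_t=\max_{i\le N_1(t)}X^{(1)}_i$. Let the list $\mathcal X$ consist of the $B_t$ rewards collected from suboptimal arms and the $B_t$ unused rewards $X^{(1)}_i$, $N_1(t)<i\le t$. Each of $M_t$ and $M^*_t$ is the maximum of $M'_t$ and some entries of $\mathcal X$. Both therefore lie between $M'_t$ and $\max(M'_t,u)+\sum_{x\in\mathcal X}(x-u)^+$, so
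\[
|M_t-M^*_t|\le\sum_{x\in\mathcal X}(x-u)^++(u-M'_t)^+ .
\]
By \eqref{eq:wald}, the sum has mean
\[
\sum_{k\ge2}\E N_k(t)\,\E\bigl(X^{(k)}_1-u\bigr)^++\bigl(t-\E N_1(t)\bigr)\,\E\bigl(X^{(1)}_1-u\bigr)^+\le g(u)\,\E B_t .
\]
The other term has mean $\rho_t+\int_0^u\PP(M'_t\le x)\,dx$, where $\rho_t=\E(-M'_t)^+$. If $B_t\le t/2$, then the first $\lceil t/2\rceil$ rewards of arm 1 have been collected. Hence
\[
\PP(M'_t\le x)\le\PP(B_t>t/2)+F_1(x)^{\lceil t/2\rceil}\le\PP(B_t>t/2)+e^{-t\bar F_1(x)/2}.
\]
Lastly, $(-M'_t)^+\le|X^{(1)}_1|$, and $M'_t\to\infty$ almost surely because $N_1(t)\to\infty$. So $\rho_t\to0$ by dominated convergence.
\end{proof}

\section{Proofs of Main Results}\label{app:proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cons}}]
For $k\ge2$, the strong law of large numbers gives $S_k(n)<An$ for all large $n$, almost surely. Also $N_k(t)\to\infty$, and only finitely many rounds are low. By \eqref{eq:lead}, $W_k(t)\ge W_1(t)$ holds only finitely often.
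\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:weak} and~\ref{thm:strong}}]
For $u\ge1$ we have $g(u)\le Cu^{1-\lambda}$ and $\bar F_1(u)\ge2cu^{-\lambda}$. Apply Lemma~\ref{lem:regret} with $u=(t/L)^{1/\lambda}$, where $1\le L\le t$. The first term is at most $CuLb_t$. The second is at most $2ub_t$ by Markov's inequality. The third is at most $ue^{-cL}$, since $\bar F_1$ is nonincreasing. Thus, with constants independent of $t$ and $L$,
\begin{equation}\label{eq:poly}
|V_t-\E M^*_t|\le Ct^{1/\lambda}\bigl(Lb_t+e^{-cL}\bigr)+\rho_t .
\end{equation}

If $\vep_t\to0$, then $b_t\to0$. Letting $t\to\infty$ and then $L\to\infty$ shows that $V_t-\E M^*_t=o(t^{1/\lambda})$. On the other hand, $\PP(M^*_t>t^{1/\lambda})\ge1-e^{-2c}$, so $\E M^*_t\ge(1-e^{-2c})t^{1/\lambda}-\E|X^{(1)}_1|$. This proves Theorem~\ref{thm:weak}.

If $\vep_t=(1+t)^{-\alpha}$, then $s_t\sim t^{1-\alpha}/(1-\alpha)$. So $\E D_t=O(1)$ by \eqref{eq:D}, and $b_t=O(t^{-\alpha})$ by Lemma~\ref{lem:count}. With $L=c^{-1}\log t$, the right side of \eqref{eq:poly} is $O(t^{1/\lambda-\alpha}\log t)+\rho_t$, which tends to zero. This proves Theorem~\ref{thm:strong}.
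\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exp}}]
For $x\ge0$ we now have $g(x)\le Ce^{-\lambda x}$ and $\bar F_1(x)\ge2ce^{-\lambda x}$. Apply Lemma~\ref{lem:regret} with $u=\lambda^{-1}\log(t/L)$, where $1\le L\le t$. On $[0,u]$ we have $t\bar F_1(x)/2\ge cLe^{\lambda(u-x)}\ge cL\lambda(u-x)$, and so
\[
|V_t-\E M^*_t|\le CLb_t+\frac{\log t}{\lambda}\,\PP(B_t>t/2)+\frac1{c\lambda L}+\rho_t .
\]
Since $b_t\to0$ and $L$ is arbitrary, it suffices to show that $\PP(B_t>t/2)=o(1/\log t)$.

By \eqref{eq:path} and $N_k(t)\le t$, we have $B_t\le K+D_t+\sum_{i\le t}U_i$, where
\[
U_i=\mathbf 1\{\text{round $i$ is an exploration round}\}+\frac1A\sum_{k\ge2}\phi\bigl(X^{(k)}_i\bigr).
\]
The $U_i$ are independent and $\E U_i\to1/4$. By \eqref{eq:tail}, $\sup_i\E U_i^{1+\eta}<\infty$ for some $\eta\in(0,1)$. Truncate at $t$ and apply Chebyshev's inequality, using $\min(U_i,t)^2\le t^{1-\eta}U_i^{1+\eta}$. For large $t$ this gives
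\[
\PP\Bigl(\sum_{i\le t}U_i>\frac t3\Bigr)\le\sum_{i\le t}\PP(U_i>t)+\frac C{t^2}\sum_{i\le t}\E\bigl[\min(U_i,t)^2\bigr]=O(t^{-\eta}).
\]
By \eqref{eq:mild} and \eqref{eq:D}, $\E D_t=o(t/\log t)$, so Markov's inequality gives $\PP(K+D_t>t/6)=o(1/\log t)$. Adding the two bounds completes the proof.
\end{proof}

\noindent\textbf{Remark:} Theorem~\ref{thm:exp} is false if \eqref{eq:mild} is omitted. Take $K=2$. Let arm 1 be exponential with rate $1$, and let arm 2 be $1$ plus an exponential with rate $2$. Choose $\vep_t\downarrow0$ with $s_t\to\infty$ and $s_t=o(\log\log t)$. Let $H_t$ be the event that $X^{(1)}_1<1$ and that exploration does not select arm 1 up to round $t$. Then
\[
\PP(H_t)\ge(1-e^{-1})\prod_{n\le t}(1-\vep_n/2)\ge e^{-s_t}/2 .
\]
On $H_t$, arm 1 is pulled only once, so $M_t\le Z_t:=\max_{i\le t}X^{(2)}_i$. Hence, on and off $H_t$,
\[
M_t\le\log t+\sum_{k\le2}\sum_{i\le t}\bigl(X^{(k)}_i-\log t\bigr)^+-(\log t-Z_t)\mathbf 1_{H_t}.
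\]
The double sum has bounded mean, $Z_t$ is independent of $H_t$, $\E Z_t=\frac12\log t+O(1)$, and $\E M^*_t\ge\log t$. Therefore $\E M^*_t-V_t\ge\frac14e^{-s_t}\log t-O(1)\to\infty$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:moll}}]
The hypothesis gives $\theta:=\max_{k\ge2}\lim_{x\to\infty}\bar F_k(x)/\bar F_1(x)<1$. Choose $\eta\in(0,1)$ with $(1+2\eta)\theta<1-\eta$. The form of the tail allows us to choose $x_m\to\infty$ with $h(m)\bar F_1(x_m)\to1+2\eta$. For large $m$,
\[
h(m)\bar F_1(x_m)\ge1+\eta,\qquad h(m)\bar F_k(x_m)\le1-\eta\quad(k\ge2).
\]
For $n\ge m$, count the rewards above $x_m$ among the first $n$ rewards of each arm. Let $G_{m,n}$ be the event that the count is less than $n/h(m)$ for arm 1, or at least $n/h(m)$ for some other arm. Use the moment bound preceding \eqref{eq:chernoff}, with $e^{-z}=1+\eta$ for arm 1 and $e^{-z}=1-\eta$ for the others. For large $m$ and all $n\ge m$,
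\[
\PP(G_{m,n})\le Ke^{-cn/h(m)}\le Ke^{-cn/h(n)}\le Kn^{-3}.
\]
This is summable over the pairs $m\le n$, so almost surely only finitely many of these events occur. The bound \eqref{eq:m} depends only on exploration, so $m(t)\to\infty$ here too. Hence $\widetilde W_1(t)>x_{m(t-1)}\ge\widetilde W_k(t)$ for all $k\ge2$ and all large $t$.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Achab et al.(2017)]{ACGS17}
M.~Achab, S.~Cl\'emen\c{c}on, A.~Garivier, A.~Sabourin, and C.~Vernade.
Max $K$-armed bandit: On the ExtremeHunter algorithm and beyond.
In \textit{ECML PKDD}, 2017. arXiv:1707.08820.

\bibitem[Balef et al.(2025)]{BVE25}
A.~Rezaei Balef, C.~Vernade, and K.~Eggensperger.
Put CASH on bandits: A max $K$-armed problem for automated machine learning.
In \textit{NeurIPS}, 2025. arXiv:2505.05226.

\bibitem[Baudry et al.(2022)]{BRK22}
D.~Baudry, Y.~Russac, and E.~Kaufmann.
Efficient algorithms for extreme bandits.
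In \textit{AISTATS}, PMLR 151:2210--2248, 2022. arXiv:2203.10883.

\bibitem[Bhatt et al.(2021)]{BLS21}
S.~Bhatt, P.~Li, and G.~Samorodnitsky.
Extreme bandits using robust statistics.
arXiv:2109.04433, September 2021. Theorem numbers and comments refer to this version.

\bibitem[Carpentier and Valko(2014)]{CV14}
A.~Carpentier and M.~Valko.
Extreme bandits.
In \textit{NIPS}, 2014.

\bibitem[Cicirello and Smith(2005)]{CS05}
V.~A. Cicirello and S.~F. Smith.
The max $K$-armed bandit: A new model of exploration applied to search heuristic selection.
In \textit{AAAI}, 2005.

\bibitem[Lai and Robbins(1976)]{LR76}
T.~L. Lai and H.~Robbins.
Maximally dependent random variables.
\textit{Proceedings of the National Academy of Sciences}, 73:286--288, 1976.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
T.~Lattimore and C.~Szepesv\'ari.
\textit{Bandit Algorithms}.
Cambridge University Press, 2020.

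\bibitem[Nishihara et al.(2016)]{NLB16}
R.~Nishihara, D.~Lopez-Paz, and L.~Bottou.
No regret bound for extreme bandits.
In \textit{AISTATS}, 2016. arXiv:1508.02933.

\end{thebibliography}

\end{document}
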